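\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Deterministic Matrix-Vector Complexity of\\
Structured Optimization with Quasiconvex Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case number of products with $K$ and $K^*$ that a deterministic method needs to minimize $f(x)+g(Kx)+h(x)$ globally, when the components are lower semicontinuous and quasiconvex and $f$ has bounded domain. Only these products are counted, and the dimension is unrestricted. The output is a pair $(x,w)$ whose value $f(x)+g(w)+h(x)$ may exceed the optimum by at most $\delta\in[0,1]$. After normalizing $\|K\|$, the domain, and the ranges of $f$ and $h$, the best constraint violation $\|Kx-w\|$ after $N$ products has exact order $1/N$ if the objective is jointly quasiconvex in $(x,w)$, order $\min\{1/(\delta N),1/\ln(2+N)\}$ if $h=0$, and order $\min\{1/(\delta^2N),1/\ln(2+\delta N)\}$ in general. For $h=0$ and $\delta=0$ it is asymptotic to $\pi/\ln N$. For Lipschitz components, the optimal error in the original objective has order $N^{-1/2}$ if $h=0$ and $N^{-1/3}$ in general, even if $h$ is linear. The upper bounds use a primal-dual subspace method with orthogonal residuals, which needs no Lagrange multiplier and solves its auxiliary problems exactly. This gives an answer, in terms of complexity, to the question of Soe, Tam and Vetrivel on quasiconvex components.
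\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the global solution of
\begin{equation}\label{P}
\min_{x\in\X}\ F(x):=f(x)+g(Kx)+h(x).
\end{equation}
Here $K:\X\to\Y$ is a linear map between finite-dimensional real Hilbert spaces. The functions $f,g,h$ are lower semicontinuous (lsc) and \emph{quasiconvex}, which means that their sublevel sets are closed and convex. One example is the following variant of the fused LASSO, in which $\varphi_1,\varphi_2$ are continuous and nondecreasing:
\[
\min_{\|x\|\le D}\ \varphi_1(\|x\|_1)+\varphi_2(\|Kx\|_1)+\tfrac12\|Bx-b\|^2 .
\]
Logarithmic and capped versions of the two penalties have this form. Further quasiconvex terms arise as the ratio of a nonnegative convex function and a positive concave one.

Splitting methods treat \eqref{P} in the constrained form
\begin{equation}\label{C}
\Phi^*:=\min\{\Phi(x,w): Kx=w\},\qquad \Phi(x,w):=f(x)+h(x)+g(w).
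\end{equation}
A pair $(x,w)$ is judged by its \emph{function value residual} $\Phi(x,w)-\Phi^*$ and its \emph{constraint violation} $\|Kx-w\|$. For convex components, primal-dual methods such as \cite{CP,Condat,CY} exploit a saddle point of the Lagrangian, and the standard rate $\mathcal O(1/N)$ is optimal \cite{Nem,OX}. Soe, Tam and Vetrivel \cite{STV} obtained this rate in both measures for golden ratio algorithms with stepsizes computed from observed difference quotients. Other adaptive methods for convex problems are given in \cite{LL,SV,SGW}.

The paper \cite{STV} ends by asking what can be done when the components are only quasiconvex. Lagrangian duality is then unavailable. For instance, let $f(x)=\sqrt{|x|}$ on $[-2,2]$, $h=0$, $K=1$, and let $g$ be the indicator function of $\{1\}$. The optimal value is $1$, whereas the dual value is $1/\sqrt2$.

If $\Phi$ happens to be quasiconvex in the pair $(x,w)$, there are classical substitutes: surrogate duality \cite{Lu,GP}, normalized subgradient methods \cite{Ki}, and bisection on the objective level \cite[Section 4.2.5]{BV}. Bisection with an accelerated gradient method \cite{BT} at each level reaches residual $\delta$ and violation $\varepsilon$ with $\mathcal O(\varepsilon^{-1}\log\delta^{-1})$ products. Level-set methods for convex problems carry a similar logarithm \cite{ABDFR}. A sum of quasiconvex functions, however, is rarely quasiconvex, and it can have many local minima. We distinguish two cases.

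\medskip\noindent\textbf{Case 1 ($h=0$):}
Incremental subgradient methods for quasiconvex sums have been analyzed under additional assumptions, such as a common minimizer of the terms \cite{HYY}. Without these, one can enumerate the levels of $f$ and $g$ and solve a convex feasibility problem for each pair that is visited. This idea is familiar from multiobjective and low-rank optimization \cite{PY,MS}. It costs $\mathcal O(\varepsilon^{-1}\delta^{-1})$ products (Remark~\ref{rem:proj}), a bound that diverges as $\delta\to0$.

\medskip\noindent\textbf{Case 2 ($h\neq0$):}
The term $h$ cannot be absorbed into $f$, since adding even a linear function can destroy quasiconvexity. Enumerating its levels as well costs $\mathcal O(\varepsilon^{-1}\delta^{-2})$ products.

\subsection{Motivations and Contributions}

All these feasibility problems involve the same operator, and their constraint sets are nested. A product computed for one level might therefore serve many others. We ask how much can be shared in this way, and in particular whether any bound independent of $\delta$ exists. We are not aware of earlier lower bounds for either case beyond the convex one, or of upper bounds for them that are independent of both $\delta$ and the dimension.

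Let $\cR_k(N,\delta)$ be the least violation that a deterministic method can guarantee with $N$ products and residual at most $\delta\in[0,1]$. The index $k=1$ refers to jointly quasiconvex $\Phi$, and $k=2,3$ refer to Cases 1 and 2. The problems are normalized as in Section~\ref{sec:pre}, and computations that do not involve $K$ are free. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{main}
\begin{gathered}
\cR_1(N,\delta)\asymp\frac1N,\qquad
\cR_2(N,\delta)\asymp\min\Big\{\frac1{\delta N},\frac1{\ln(2+N)}\Big\},\\
\cR_3(N,\delta)\asymp\min\Big\{\frac1{\delta^2N},\frac1{\ln(2+\delta N)}\Big\},
\end{gathered}
\end{equation}
and that $\cR_2(N,0)\sim\pi/\ln N$. Thus, when no excess over the optimal value is allowed, the cost of violation $\varepsilon$ is linear in $1/\varepsilon$ for one term, exponential but dimension-free for two terms, and unbounded for three. The paper is organized as follows.
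\begin{itemize}
\item Section~\ref{sec:pre} fixes the model and recalls two facts on separated convex hulls, which are the source of the constant $\pi$.
\item Section~\ref{sec:one} gives a subspace method for one quasiconvex objective. It returns a value at most $\Phi^*$ with violation $\mathcal O(1/N)$. Thus a whole chain of levels costs the same order of products as a single level. The method can be run without knowing $\|K\|$.
\item Section~\ref{sec:two} gives a staircase method for two terms, whose cost depends neither on $\delta$ nor on the dimension. It then derives the upper bounds in \eqref{main}.
\item Section~\ref{sec:low} proves the matching lower bounds. It also shows that, for Lipschitz components, the optimal rate for $F(x)-\Phi^*$ is $N^{-1/2}$ in Case 1 and $N^{-1/3}$ in Case 2. These lower bounds apply to deterministic proximal splitting methods with any stepsize rule.
\end{itemize}

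\section{Preliminaries and Assumptions}\label{sec:pre}

Functions take values in $(-\infty,\infty]$, and $\iota_S$ is the indicator function of a set $S$. Product spaces carry the Hilbert product norm. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants, and we set $1/0=\infty$.

\begin{assumption}\label{ass}
The functions $f,g,h$ are lsc, $\dom f\subset\{x:\|x\|\le D\}$ for a known $D>0$, and $F$ is finite at some point.
\end{assumption}

By compactness, \eqref{P} then has a minimizer $x^*$.

A \emph{method with budget $N$} is a deterministic procedure that knows $f,g,h$ completely, computes at most $N$ products $Kx$ or $K^*y$ at adaptively chosen vectors, and returns a pair $(x,w)$. All other operations are exact and free. This is the matrix-vector model of \cite{Nem,DEM,KOS}, restricted to deterministic procedures. In particular, a method may evaluate proximal maps and gradients without limit.

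Call a problem \emph{normalized} if Assumption~\ref{ass} holds with $D=1$, if $\|K\|\le1$, and if each of $f$ and $h$ maps $\dom f$ into an interval of length $1$. We consider three classes of normalized problems, in all finite dimensions:
\begin{itemize}
\item $\cQ_1$: the function $\Phi$ is quasiconvex on $\X\times\Y$. This includes the convex case.
\item $\cQ_2$: the functions $f$ and $g$ are quasiconvex and $h=0$.
\item $\cQ_3$: the functions $f$, $g$ and $h$ are quasiconvex.
\end{itemize}
We define $\cR_k(N,\delta)$ as the infimum of the numbers $\varepsilon$ for which some method with budget $N$ achieves, on every problem in $\cQ_k$,
\begin{equation}\label{goal}
\Phi(x,w)\le\Phi^*+\delta\qquad\text{and}\qquad\|Kx-w\|\le\varepsilon .
\end{equation}

\begin{remark}\label{rem:sign}
The residual in \eqref{goal} is one-sided, whereas \cite{STV} bounds its absolute value. If \eqref{C} has a Lagrange multiplier $\bar y$, then \eqref{goal} also gives $\Phi(x,w)\ge\Phi^*-\|\bar y\|\varepsilon$. If $g$ is $L$-Lipschitz, it gives
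\[
\Phi^*\le F(x)\le\Phi(x,w)+L\varepsilon\le\Phi^*+\delta+L\varepsilon .
\]
Lower bounds for \eqref{goal} are also lower bounds for the absolute residual.
\end{remark}

We call a sequence $v_1,\dots,v_J$ \emph{$\theta$-separated} if
\[
\dist\big(\conv\{v_1,\dots,v_j\},\ \conv\{v_{j+1},\dots,v_J\}\big)\ge\theta\qquad(1\le j<J).
\]
Such sequences appear in James's work on super-reflexivity \cite{Ja}. In Hilbert space, their length is governed by the logarithmic norm of triangular truncation \cite{KP}. The constant $\pi$ is known in the form of the optimal margin for half-intervals \cite{FSSS}. The next two lemmas are versions of these known facts, and we include short proofs.

\begin{lemma}\label{lem:james}
Let $0<\theta\le1$. A $\theta$-separated sequence in the unit ball of a Hilbert space has length $J\le38\,\theta^{-1}e^{\pi/\theta}$.
\end{lemma}
\begin{proof}
Put $L=\lceil e^{2+\pi/\theta}\rceil$ and $c_l=1/l-1/L$ for $1\le l<L$. Then $H:=\sum_lc_l\ge\ln L-1\ge1+\pi/\theta$. We may assume that $J>2(L-1)$. Extend the sequence by zero to all integer indices and set
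\[
d_j=\sum_{l=1}^{L-1}c_l(v_{j+l}-v_{j-l}).
\]
For $L\le j\le J-L+1$, the vector $d_j/H$ is the difference of two points from the two hulls at index $j$. Hence $\|d_j\|\ge H\theta\ge\pi+\theta$.

The polynomial $\sum_lc_l\sin(lt)$ is a Fej\'er mean of the function $(\pi-t)/2$ on $(0,2\pi)$, so its modulus is at most $\pi/2$. Parseval's identity therefore gives $\sum_j\|d_j\|^2\le\pi^2J$. Thus $(J-2(L-1))(\pi+\theta)^2\le\pi^2J$, and
\[
J\le2(L-1)\Big(1+\frac{\pi}{2\theta}\Big)\le e^2(2+\pi)\,\theta^{-1}e^{\pi/\theta}\le38\,\theta^{-1}e^{\pi/\theta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:code}
For each $m\ge1$ there are a number $\theta_m\ge\pi/(5+\ln m)$ and vectors $u_l,v_j$, $1\le l,j\le m$, in the unit ball of $\R^m$ such that $\ip{u_l}{v_j}=\theta_m$ for $j\ge l$ and $\ip{u_l}{v_j}=0$ for $j<l$.
\end{lemma}
\begin{proof}
We use the square-root factorization of the triangular all-ones matrix; see \cite{FHU}. The Taylor coefficients $b_i=\binom{2i}{i}4^{-i}$ of $(1-t)^{-1/2}$ satisfy $\sum_{i=0}^nb_ib_{n-i}=1$, and $b_i^2\le1/(\pi i)$ for $i\ge1$. Put $\theta_m^{-1}=\sum_{i=0}^{m-1}b_i^2\le1+(1+\ln m)/\pi$, and take
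\[
v_j=\sqrt{\theta_m}\sum_{r=1}^jb_{j-r}e_r,\qquad u_l=\sqrt{\theta_m}\sum_{r=l}^mb_{r-l}e_r.\qedhere
\]
\end{proof}

\section{A primal-dual method with orthogonal residuals}\label{sec:one}

This section treats a single objective $\Psi(x,w)$ under the constraint $Kx=w$. Later sections apply the method to auxiliary objectives, so we do not assume feasibility.

\begin{assumption}\label{ass:psi}
The function $\Psi:\X\times\Y\to(-\infty,\infty]$ is lsc and quasiconvex, and $\Psi(x,w)=\infty$ whenever $\|x\|>D$.
\end{assumption}

Algorithm~\ref{alg:one} builds two orthogonal families: residuals $r_n\in\Y$ and directions $a_n\in\X$. Orthogonalizing residuals goes back to Craig's method and Golub--Kahan bidiagonalization \cite{Cr,GK}. Aggregated constraints are the basic tool of surrogate duality \cite{GP}, and an explicit low-rank model of the operator is used for matrix games in \cite{KOS}. The new point here is that the objective level may change freely between iterations. A trust region on the unexplored directions limits the number of levels that can exceed the optimum.

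\begin{algorithm}[ht]
\caption{Orthogonal residual method}\label{alg:one}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose an integer $m\ge1$ and $\kappa>0$. Put $\gamma=D\sqrt{2/m}$ and $n=1$.
\State \textbf{Step 1:} Let $P_n$ be the orthogonal projection onto $\{a_1,\dots,a_{n-1}\}^\perp$. \emph{Define}
\begin{align*}
\mathcal A_n&=\{(x,w):\ \ip{K^*r_i}{x}=\ip{r_i}{w}\text{ for all }i<n\},\\
T_n(x,w)&=\big(P_nx,\ \kappa^{-1}(w-K(I-P_n)x)\big).
\end{align*}
\State \textbf{Step 2:} \emph{Compute} $\ell_n=\min\{\Psi(z):z\in\mathcal A_n,\ \|T_nz\|\le\gamma\}$. If $\ell_n<\infty$, take a minimizer $(x_n,w_n)$ and put $r_n=Kx_n-w_n$. Otherwise put $r_n=0$.
\State \textbf{Step 3:} \emph{Find} $(p_n,q_n)\in\X\times\Y$ of norm at most $1$ such that
\begin{equation}\label{sep}
\ip{(p_n,q_n)}{T_nz}\ge\gamma\quad\text{for all }z\in\mathcal A_n\text{ with }\Psi(z)<\ell_n,
\end{equation}
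and put $a_n=P_n(p_n+\kappa^{-1}K^*q_n)$.
\State \textbf{Step 4:} If $n<2m$, increase $n$ by one and go to Step 1. Otherwise let $\mathcal I$ index $m$ smallest values among $\ell_1,\dots,\ell_{2m}$. If one of these is infinite, report ``infeasible''. If not, return $(\bar x,\bar w)=\frac1m\sum_{n\in\mathcal I}(x_n,w_n)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:def}
The steps are well defined. The constraint set of Step 2, intersected with $\{\|x\|\le D\}$, is compact and contains $0$, so the minimum is attained. For Step 3, consider the convex set $T_n(\{z\in\mathcal A_n:\Psi(z)<\ell_n\})$. All its points have norm greater than $\gamma$. If it is empty, take $(p_n,q_n)=0$. Otherwise let $e$ be the point of least norm in its closure, and take $(p_n,q_n)=e/\|e\|$.
\end{remark}

\begin{remark}\label{rem:cost}
Iteration $n$ uses at most four products, namely $KP_nx_n$, $K^*r_n$, $K^*q_n$ and $Ka_n$. The map $K(I-P_n)$ and the subspace $\mathcal A_n$ are known from earlier products. The minimization in Step 2 and the projection in Remark~\ref{rem:def} therefore need no access to $K$. They are, however, generally more expensive than one proximal step.
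\end{remark}

\subsection{Convergence analysis}

The analysis uses $\kappa$ only through the observable inequalities
\begin{equation}\label{secant}
\|KP_nx_n\|\le\kappa\|P_nx_n\|,\qquad\|K^*q_n\|\le\kappa\|q_n\|\qquad(1\le n\le2m),
\end{equation}
where the first is omitted if $\ell_n=\infty$. They hold whenever $\kappa\ge\|K\|$.

\begin{theorem}\label{thm:one}
Suppose that Assumption~\ref{ass:psi} and \eqref{secant} hold, and put $\Psi^*=\inf_x\Psi(x,Kx)$. Algorithm~\ref{alg:one} uses at most $8m$ products. It reports ``infeasible'' only if $\Psi^*=\infty$. If it returns a pair, then $(\bar x,\bar w)\in\dom\Psi$ and
\[
\Psi(\bar x,\bar w)\le\Psi^*,\qquad\|K\bar x-\bar w\|\le\frac{2\kappa D}{m}.
\]
\end{theorem}
\begin{proof}
The vectors $a_n$ are mutually orthogonal by construction. By \eqref{secant}, $\|a_n\|\le\|p_n\|+\|q_n\|\le\sqrt2$.

Fix $x$ with $\Psi(x,Kx)<\infty$, so that $\|x\|\le D$. The pair $(x,Kx)$ lies in every $\mathcal A_n$, and $T_n(x,Kx)=(P_nx,\kappa^{-1}KP_nx)$. Hence \eqref{sep} gives
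\[
\ip{a_n}{x}\ge\gamma\qquad\text{whenever }\ell_n>\Psi(x,Kx).
\]
If this happens for $s$ indices, Bessel's inequality yields $s\gamma^2/2\le D^2$, that is, $s\le m$. Therefore $\ell_n\le\Psi(x,Kx)$ for all $n\in\mathcal I$. As $x$ was arbitrary, $\max_{n\in\mathcal I}\ell_n\le\Psi^*$. This proves the claim on infeasibility. If a pair is returned, quasiconvexity gives $\Psi(\bar x,\bar w)\le\max_{n\in\mathcal I}\ell_n$, which is finite and at most $\Psi^*$.

Since $(x_n,w_n)\in\mathcal A_n$, the residuals are mutually orthogonal. Write $T_n(x_n,w_n)=(P_nx_n,b_n)$. Then $r_n=KP_nx_n-\kappa b_n$, and \eqref{secant} gives $\|r_n\|\le\sqrt2\,\kappa\gamma$. Consequently,
\[
\|K\bar x-\bar w\|^2=\frac1{m^2}\sum_{n\in\mathcal I}\|r_n\|^2\le\frac{2\kappa^2\gamma^2}{m}=\frac{4\kappa^2D^2}{m^2}.
\]
The number of products follows from Remark~\ref{rem:cost}.
\end{proof}

As in the first stepsize rule of \cite{STV}, observed quotients can replace the operator norm.

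\begin{corollary}
Let Assumption~\ref{ass} hold, let $\Phi$ be quasiconvex, and let $\varepsilon>0$. Without knowing $\|K\|$, one can find $(x,w)$ with $\Phi(x,w)\le\Phi^*$ and $\|Kx-w\|\le\varepsilon$ using at most $16+64\|K\|D/\varepsilon$ products.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:one} on $\Phi$ with $m=1,2,4,\dots$ and $\kappa=m\varepsilon/(2D)$, and stop after the first run that satisfies \eqref{secant}. The last run has $m\le\max\{1,4\|K\|D/\varepsilon\}$. All runs together use at most $16m$ products.
\end{proof}

\section{The staircase method for sums}\label{sec:two}

Now let $h=0$. For $\rho>0$ define
\[
g_\rho(w)=\min\{g(w'):\|w'-w\|\le\rho\}.
\]
The sublevel sets of $g_\rho$ are the closed $\rho$-neighborhoods of those of $g$. Hence $g_\rho$ is lsc and quasiconvex. Algorithm~\ref{alg:two} traces the trade-off between $f$ and $g$. At each pass it spends the permitted violation on lowering $g$. The gain in value may be arbitrarily small, but the visited points form a separated sequence, and this forces termination.

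\begin{algorithm}[ht]
\caption{Staircase method for $h=0$}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose $\theta\in(0,1]$ and a positive $\kappa\ge\|K\|$. Put $m=\lceil\theta^{-2}\rceil$, $\eta=2\kappa D/m$, $\rho=\theta\kappa D+\eta$, $t_1=\infty$ and $j=1$. All calls of Algorithm~\ref{alg:one} use $m$ and $\kappa$.
\State \textbf{Step 1:} Let $C_j$ be the closure of $\{w:g(w)<t_j\}$. \emph{Apply} Algorithm~\ref{alg:one} to $f(x)+\iota_{C_j}(w)$. If it reports ``infeasible'', stop and return the recorded pairs. Otherwise let $x_j$ be the first component of its output.
\State \textbf{Step 2:} Put $S_j=\{x:f(x)\le f(x_j)\}$. \emph{Apply} Algorithm~\ref{alg:one} to $\iota_{S_j}(x)+g_\rho(w)$, obtaining $(\hat x_j,w_j')$.
\State \textbf{Step 3:} Take $\hat w_j$ with $\|\hat w_j-w'_j\|\le\rho$ and $g(\hat w_j)=g_\rho(w'_j)$. \emph{Record} $(\hat x_j,\hat w_j)$ and put $t_{j+1}=g(\hat w_j)$.
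\State \textbf{Step 4:} Increase $j$ by one and go to Step 1.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:two}
Let $f,g$ be lsc and quasiconvex, with $\dom f\subset\{\|x\|\le D\}$. Algorithm~\ref{alg:two} is well defined and stops after at most $1232\,\theta^{-3}e^{\pi/\theta}$ products. Every recorded pair satisfies
\[
\|K\hat x_j-\hat w_j\|\le(\theta+4\theta^2)\kappa D .
\]
For every $x$ with $f(x)+g(Kx)<\infty$, some recorded pair satisfies
\begin{equation}\label{dominate}
f(\hat x_j)\le f(x)\qquad\text{and}\qquad g(\hat w_j)\le g(Kx).
\end{equation}
\end{theorem}
\begin{proof}
Suppose that Step 1 of pass $j$ produces $x_j$. Theorem~\ref{thm:one} gives $f(x_j)<\infty$ and
\begin{equation}\label{near}
\dist(Kx_j,C_j)\le\eta<\rho .
\end{equation}
Thus $g_\rho(Kx_j)<t_j$, so the problem in Step 2 is feasible and a pair is returned. By Theorem~\ref{thm:one} again,
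\[
\hat x_j\in S_j,\qquad \|K\hat x_j-\hat w_j\|\le\eta+\rho,\qquad t_{j+1}\le g_\rho(Kx)\quad\text{for all }x\in S_j .
\]
The second relation is the asserted violation bound. The third gives $t_{j+1}<t_j$, hence $C_{j+1}\subset C_j$, and also
\begin{equation}\label{far}
\dist(Kx,C_{j+1})\ge\rho\qquad\text{for all }x\in S_j .
\end{equation}
If $x_{j+1}$ is produced, then \eqref{near} at index $j+1$ and \eqref{far} show that $x_{j+1}\notin S_j$. Therefore $S_j\subset S_{j+1}$.

Suppose that $x_1,\dots,x_J$ have been produced, and fix $j<J$. The hull $\conv\{Kx_1,\dots,Kx_j\}$ lies in $K(S_j)$. The hull $\conv\{Kx_{j+1},\dots,Kx_J\}$ lies in the $\eta$-neighborhood of the convex set $C_{j+1}$. By \eqref{far}, their distance is at least $\rho-\eta=\theta\kappa D$. The points $Kx_j/(\kappa D)$ thus form a $\theta$-separated sequence in the unit ball. By Lemma~\ref{lem:james}, the algorithm stops after $J\le38\,\theta^{-1}e^{\pi/\theta}$ complete passes. It uses at most $8m(2J+1)$ products, and $m\le2\theta^{-2}$ gives the stated bound.

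Finally, let $f(x)+g(Kx)<\infty$. The report ``infeasible'' in pass $J+1$ implies $Kx\notin C_{J+1}$. So $t_{J+1}\le g(Kx)<t_1$, and there is $j\le J$ with $t_{j+1}\le g(Kx)<t_j$. Then $Kx\in C_j$, and Theorem~\ref{thm:one} gives $f(\hat x_j)\le f(x_j)\le f(x)$. Since $g(\hat w_j)=t_{j+1}$, this proves \eqref{dominate}.
\end{proof}

\begin{remark}
By \eqref{dominate}, the recorded pair with the smallest value has $\Phi(\hat x_j,\hat w_j)\le\Phi^*$. The same list serves the objectives $\lambda f+g\circ K$ for all regularization weights $\lambda>0$ at once. Neither continuity nor a bound on the values of $f$ or $g$ is used.
\end{remark}

\subsection{Convergence rate}

\begin{theorem}\label{thm:upper}
For all $N\ge1$ and $\delta\in[0,1]$, each $\cR_k(N,\delta)$ is at most an absolute constant times the corresponding expression in \eqref{main}. Moreover, $\limsup_{N\to\infty}\cR_2(N,0)\ln N\le\pi$.
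\end{theorem}
\begin{proof}
A minimizer of $\Phi$ over $\|x\|\le1$, $\|w\|\le1$ satisfies \eqref{goal} with $\delta=0$ and $\varepsilon=2$, and it costs no products. This covers all cases in which the claimed bound exceeds a fixed positive constant. Below we take $\kappa=1$.

For $k=1$, apply Theorem~\ref{thm:one} with $m=\lfloor N/8\rfloor$.

For $k=2$ and large $N$, apply Theorem~\ref{thm:two} with $\theta=\pi/(\ln N-4\ln\ln N)$. The number of products is $\mathcal O(N/\ln N)$, which is at most $N$. The residual is nonpositive, and the violation is at most $(\pi+o(1))/\ln N$.

For the other bound with $k=2$, let $\delta>0$ and $L=\lceil1/\delta\rceil$. For $i=1,\dots,L$, put $s_i=\min f+i\delta$ and apply Algorithm~\ref{alg:one} to $\iota_{\{f\le s_i\}}(x)+g(w)$ with $m=\lfloor N/(8L)\rfloor$. Return the output with the smallest value of $\Phi$. Some $s_i$ lies in $[f(x^*),f(x^*)+\delta]$. The corresponding run returns a pair with $f(x)\le f(x^*)+\delta$ and $g(w)\le g(Kx^*)$. Every output has violation at most $2/m=\mathcal O(1/(\delta N))$.

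These procedures also respect their budgets on infeasible problems, and any pair they return obeys the violation bound. For $k=3$ and $\delta N\ge6$, put $L=\lceil2/\delta\rceil$ and $s_i=\inf_{\dom f}h+i\delta/2$ for $i=1,\dots,L$. Apply the result for $k=2$ to each pair of functions $f+\iota_{\{h\le s_i\}}$ and $g$, with residual $\delta/2$ and budget $\lfloor N/L\rfloor\ge\delta N/6$. Some $s_i$ lies in $[h(x^*),h(x^*)+\delta/2]$, so the best output has residual at most $\delta$. Its violation has the required order.
\end{proof}

\begin{remark}\label{rem:proj}
If $g$ also varies by at most $1$ on its domain, the bound $\mathcal O(1/(\delta N))$ in $\cQ_2$ can be attained with $\mathcal O(N)$ projections onto sublevel sets as the only auxiliary problems. Use grids of spacing $\delta/2$ for both functions. To test levels $(s,t)$, run $m$ steps of FISTA from $0$ on $\frac12\dist^2(Kx,\{g\le t\})$ over $\{f\le s\}$. Declare success if the final distance is at most $2/(m+1)$. By \cite[Theorem 4.4]{BT}, feasible levels always succeed. Start with the lowest $s$ and the highest $t$. After a success, record the pair found and lower $t$; after a failure, raise $s$. There are $\mathcal O(1/\delta)$ tests. Let $(s^*,t^*)$ be the levels of $x^*$ rounded up to the grids. The level $s$ cannot pass $s^*$ before a success at $t^*$, so some recorded pair has residual at most $\delta$.
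\end{remark}

\section{Lower bounds}\label{sec:low}

We first show that a deterministic procedure cannot save work by treating $M$ linear systems together, even though a query may mix all right-hand sides. The proof uses a resisting oracle in the tradition of \cite{Nem}. A trace identity accounts for the mixed queries.

\begin{lemma}\label{lem:sum}
Let $M,N\ge1$, $d=M+2N+2$ and $R^2=1+(N+1)/M$. Identify $\R^M$ with $E=\operatorname{span}\{e_1,\dots,e_M\}\subset\R^d$. Consider a deterministic procedure that makes at most $N$ products with an unknown $d\times d$ matrix or its transpose and returns $\xi\in\R^d$. There is an input matrix $A$ with $\|A\|\le1$ such that:
\begin{enumerate}[(i)]
\item For some $\alpha\le M$, the system $(I-A)\xi'=e_\alpha$ has a solution with $\|\xi'\|\le R$.
\item If the output satisfies $\|\xi\|\le R$, then every probability vector $\lambda\in\R^M$ satisfies
\[
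\|(I-A)\xi-\lambda\|\ge\frac{\max_\alpha\lambda_\alpha^2}{5R}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $A=0$, $V=\{0\}$ and $Z=E$. Answer a transpose query $v$ by the current $A^*v$. For a forward query $v$, let $v'$ be its projection onto $Z\cap V^\perp$. If $v'\ne0$, choose a unit vector $e$ orthogonal to $Z$ and to all queries made so far, including $v$, and update
\[
A\leftarrow A+e\,v'^{\top}/\|v'\|,\qquad V\leftarrow V+\R v',\qquad Z\leftarrow Z+\R e .
\]
Then answer $Av$. Treat the output $\xi$ as one last forward query. The choice of $d$ leaves room for each $e$, and in the end $\dim Z\le M+N+1$.

By induction, the following properties hold. We have $V\subset Z$. The matrix $A$ maps $V$ isometrically onto $Z\cap E^\perp$ and vanishes on $V^\perp$. The projection onto $Z$ of each answered forward query lies in $V$. In an update, $v'$ is therefore orthogonal to all earlier forward queries, and $e$ is orthogonal to all earlier transpose queries. Hence the final matrix $A$ agrees with every answer. It is nilpotent, because $A^*$ vanishes on $E+Z^\perp$ and maps each added vector $e$ into the preceding space $Z$.

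(i) Both $A$ and $A^*$ leave $Z$ invariant, and we work on this space. There $I-AA^*$ is the projection onto $E$. With $G=(I-A)^{-1}$ we have
\[
G(I-AA^*)G^*=G+G^*-I .
\]
Nilpotency gives $\tr G=\dim Z$. Taking traces, $\sum_{\alpha=1}^M\|Ge_\alpha\|^2=\dim Z\le MR^2$. This proves (i).

(ii) Fix $\alpha$ with $\tau:=\lambda_\alpha>0$. Since $e_\alpha$ is orthogonal to the range of $A$, we have $\|te_\alpha+Av\|^2\le t^2+\|v\|^2$ for all $t$ and $v$. Induction yields
\begin{equation}\label{horner}
\Big\|\sum_it_iA^ie_\alpha\Big\|^2\le\sum_it_i^2 .
\end{equation}
Put $p=\lceil4R^2/\tau^2\rceil\le5R^2/\tau^2$ and $y=\sum_{i=0}^{p-1}(1-i/p)A^ie_\alpha$. Then $\|y\|\le\sqrt p$ and $\ip y\lambda=\tau$. The projection of $\xi$ onto $Z$ lies in $V$, so $\ip{Az}{A\xi}=\ip z\xi$ for all $z\in Z$. Using this identity, $\ip{e_\alpha}{A\xi}=0$ and \eqref{horner}, we obtain
\[
\ip{y}{(I-A)\xi}=\frac1p\sum_{i=0}^{p-1}\ip{A^ie_\alpha}{\xi}\le\frac R{\sqrt p}\le\frac\tau2 .
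\]
Thus $\|(I-A)\xi-\lambda\|\ge\tau/(2\sqrt p)\ge\tau^2/(5R)$.
\end{proof}

\subsection{The sharp rates}

We now place one linear system at each of many incomparable combinations of levels. The objective forces the output to concentrate on a single system, unless it pays a violation determined by Lemma~\ref{lem:code}.

\begin{theorem}\label{thm:main}
For deterministic methods on the normalized classes $\cQ_1,\cQ_2,\cQ_3$, the relations \eqref{main} hold uniformly in $N\ge1$ and $\delta\in[0,1]$. Moreover,
\[
\lim_{N\to\infty}\cR_2(N,0)\,\ln N=\pi .
\]
The lower bounds already hold in dimension $\mathcal O(N)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bounds remain. Let $\sigma\in(0,1)$, and let $m_1,m_2\ge1$ be integers with $(m_1+m_2-2)\delta<1$. Choose $\Delta>\delta$ such that $(m_1+m_2-2)\Delta\le1$. Put $M=m_1m_2$, and index the coordinates of $\R^M$ by pairs $(i,j)$ with $0\le i<m_1$ and $1\le j\le m_2$. Take $d,R$ from Lemma~\ref{lem:sum}, and $u_l,v_j$ from Lemma~\ref{lem:code} with $m=m_2$.

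\emph{The instance.} Let $\X=\R^d\times\R^M\times\R^{m_2}$ and $\Y=\R^d\times\R^{m_2}$. Let $X$ be the set of points
\[
x(\xi,\lambda)=\Big(\frac{\sigma}{2R}\,\xi,\ \frac{\sigma}{2R}\,\lambda,\ (1-\sigma)\sum_{i,j}\lambda_{ij}v_j\Big),
\]
where $\|\xi\|\le R$ and $\lambda$ is a probability vector. This is a compact convex subset of the unit ball. On $X$ define
\[
f(x(\xi,\lambda))=\Delta\max\{i+j:\lambda_{ij}>0\},\qquad h(x(\xi,\lambda))=-\Delta\min\{i:\lambda_{ij}>0\}.
\]
Outside $X$, put $f=\infty$ and $h=0$. Let $W_l=\{0\}\times(1-\sigma)\conv\{v_l,\dots,v_{m_2}\}$, and define
\[
g(w)=-\Delta\max\{l:w\in W_l\}\quad\text{on }W_1,\qquad g=\infty\quad\text{elsewhere}.
\]
All sublevel sets of these three functions are closed and convex. Both $f$ and $h$ vary by at most $1$ on $X$. If $m_1=1$, then $h=0$. If also $m_2=1$, then $\Phi$ is convex. For $\|A\|\le1$ put
\[
K(x^1,x^2,x^3)=\big(\tfrac13((I-A)x^1-x^2),\ x^3\big),
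\]
so that $\|K\|\le1$. A product with $K$ or $K^*$ requires one product with $A$ or $A^*$. Given a method with budget $N$, choose $A$ by Lemma~\ref{lem:sum}, taking $\xi$ to be $2R/\sigma$ times the first block of the returned $x$.

\emph{The violation.} By Lemma~\ref{lem:sum}(i), there are $(i,j)$ and $\xi'$ such that $x(\xi',e_{ij})\in X$ and $Kx(\xi',e_{ij})=(0,(1-\sigma)v_j)$. Hence $\Phi^*\le\Delta(i+j)-\Delta i-\Delta j=0$.

Suppose that the output $(x,w)$ has residual at most $\delta$. The finite values of $\Phi$ are multiples of $\Delta>\delta$, so $\Phi(x,w)\le0$. Write $x=x(\xi,\lambda)$, $h(x)=-\Delta i_0$ and $g(w)=-\Delta l$. Each pair $(i,j)$ in the support of $\lambda$ satisfies $i\ge i_0$ and $i+j\le i_0+l$. The only such pair that can have $j\ge l$ is $(i_0,l)$. Put $\tau=\lambda_{i_0l}$.

The inner product of $u_l$ with the second block of $w-Kx$ equals $(1-\sigma)(1-\tau)\theta_{m_2}$. The first block of $Kx-w$ is $\frac{\sigma}{6R}((I-A)\xi-\lambda)$. By Lemma~\ref{lem:sum}(ii),
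\begin{equation}\label{key}
\|Kx-w\|\ge\max\Big\{(1-\sigma)(1-\tau)\theta_{m_2},\ \frac{\sigma\tau^2}{30R^2}\Big\}.
\end{equation}
Take $\sigma=1/2$, and distinguish whether $\tau\le1/2$. Since $R^2\le3\max\{1,N/M\}$, we get
\begin{equation}\label{key2}
\|Kx-w\|\ge\min\Big\{\frac{\pi}{4(5+\ln m_2)},\ \frac{M}{720N},\ \frac1{720}\Big\}.
\end{equation}

\emph{The parameters.} For $k=1$, take $m_1=m_2=1$. For $k=2$, take $m_1=1$ and $m_2=\min\{\lceil1/\delta\rceil,N\}$. For $k=3$, take
\[
m_1=\min\{\lceil1/(2\delta)\rceil,N\},\qquad m_2=\min\{\lceil1/(2\delta)\rceil,\lceil N/m_1\rceil\}.
\]
The last choice gives $M\ge\min\{1/(4\delta^2),N\}$ and $m_2\le1+2\delta N$. In each case $(m_1+m_2-2)\delta<1$ and $M\le2N$, and \eqref{key2} yields the lower bound in \eqref{main}.

For the constant, let $\delta=0$, $m_1=1$, $m_2=N\ge3$ and $\sigma=(\ln N)^{-1/4}$. Then $R^2\le3$. If $\tau\le\sigma$, then \eqref{key} gives a violation of at least $(1-\sigma)^2\pi/(5+\ln N)$. If $\tau>\sigma$, it gives at least $(\ln N)^{-3/4}/90$, which exceeds $\pi/\ln N$ for large $N$. Hence $\liminf_{N\to\infty}\cR_2(N,0)\ln N\ge\pi$.
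\end{proof}

\subsection{Lipschitz components}

The functions in the last proof are discontinuous. We now show that the polynomial loss persists for Lipschitz functions and for the original objective $F$. It also persists when $h$ is convex and smooth, as it is in \cite{STV}.

\begin{theorem}\label{thm:lip}
Let $k\in\{2,3\}$. Consider the problems in $\cQ_k$ for which $g$ and $h$ are real-valued and $1$-Lipschitz, and $f$ is $1$-Lipschitz on its domain. The least error $F(x)-\Phi^*$ that a deterministic method with budget $N\ge1$ can guarantee on these problems is $\asymp N^{-1/k}$. The lower bound holds with $f$ convex if $k=2$, and with $h$ linear if $k=3$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $\delta=N^{-1/k}$ and Remark~\ref{rem:sign}.

\emph{A Lipschitz building block.} Put $m=\lceil N^{1/k}\rceil$ and $c_j=m^{-1/2}(e_1+\dots+e_j)\in\R^m$, so that $\ip{c_l}{c_j}=\min\{l,j\}/m$. Define
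\[
\Gamma(z,s)=\max_{1\le l\le m}\ \min\Big\{\frac{1-l}m,\ \frac lm-\ip{c_l+c_m}{z}+s\Big\}.
\]
Capping a convex function by a constant gives a quasiconvex function, and maxima preserve quasiconvexity. Hence $(z,v)\mapsto\Gamma(z,\|v\|)$ is quasiconvex. It is $2$-Lipschitz in $z$ and $1$-Lipschitz in $v$.

For a probability vector $\nu\in\R^m$ with mean $\bar\nu=\sum_jj\nu_j$, and for $s\ge0$, put
\[
\mathcal E(\nu,s)=\Gamma\Big(\sum_j\nu_jc_j,\ s\Big)+\frac{\bar\nu}m .
\]
We have $\mathcal E(e_j,0)\le0$, by using the second entry of the minimum for $l\le j$ and the first for $l>j$. For general $\nu$, the term with $l=\lfloor\bar\nu+7/8\rfloor$ gives
\[
\mathcal E(\nu,s)\ge\min\Big\{\frac1{8m},\ s+\frac1m\sum_j\nu_j(l-j)_+\Big\}\ge0 .
\]
For this $l$ we have $\bar\nu-l<1/8$ and
$1-\nu_l\le\sum_j\nu_j|j-l|=\bar\nu-l+2\sum_j\nu_j(l-j)_+$. Therefore
\begin{equation}\label{conc}
\mathcal E(\nu,s)<\frac1{16m}\quad\Longrightarrow\quad\max_j\nu_j>\frac34\ \text{ and }\ s\le\mathcal E(\nu,s).
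\end{equation}

\emph{The instance.} Use index pairs $(i,j)$ with $1\le j\le m$, where $i=1$ if $k=2$ and $1\le i\le m$ if $k=3$. Then $M=m^{k-1}$, and the radius in Lemma~\ref{lem:sum} satisfies $R^2\le3m$. Let $X$ be the convex subset of the unit ball formed by the points
\[
x=(x^1,x^2,x^3,x^4)=\frac12\Big(\frac\xi R,\ \frac\lambda R,\ \sum_{i,j}\lambda_{ij}c_i,\ \sum_{i,j}\lambda_{ij}c_j\Big),
\]
where $\|\xi\|\le R$ and $\lambda$ is a probability vector. Put
\[
Kx=\big(\tfrac13((I-A)x^1-x^2),\ x^4\big),\qquad g(w^1,w^2)=\Gamma(2w^2,\|w^1\|),
\]
and
\[
\begin{array}{lll}
f(x)=2\ip{c_m}{x^4}+\iota_X(x),&h(x)=0&\text{if }k=2,\\[2pt]
f(x)=\Gamma(2x^3,0)+\iota_X(x),&h(x)=2\ip{c_m}{x^3+x^4}&\text{if }k=3.
\end{array}
\]
After division by $10$, these functions satisfy the hypotheses of the theorem. It suffices to bound the error before this division. Given a method, choose $A$ by Lemma~\ref{lem:sum} with $\xi=2Rx^1$.

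For $x\in X$, let $\nu'$ and $\nu''$ be the marginals of $\lambda$ in $i$ and in $j$, and put $s=\|(I-A)\xi-\lambda\|/(6R)$. Then
\[
F(x)=\mathcal E(\nu'',s)\quad\text{if }k=2,\qquad F(x)=\mathcal E(\nu',0)+\mathcal E(\nu'',s)\quad\text{if }k=3.
\]
Lemma~\ref{lem:sum}(i) shows that $\Phi^*=0$. Suppose that the output satisfies $F(x)<1/(16m)$. By \eqref{conc}, some $\lambda_{ij}$ exceeds $1/2$, and $F(x)\ge s$. Lemma~\ref{lem:sum}(ii) gives $s\ge1/(120R^2)\ge1/(360m)$. In all cases, therefore, $F(x)-\Phi^*\ge1/(360m)\ge N^{-1/k}/720$.
\end{proof}

\begin{remark}
The two algorithms of \cite{STV} use a bounded number of products per iteration. By Theorem~\ref{thm:lip}, no deterministic change of their stepsizes, averaging or proximal subproblems can give a global $\mathcal O(1/N)$ bound for quasiconvex $f$ and $g$ with a constant that depends only on $\|K\|$, $D$ and the Lipschitz constants.
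\end{remark}

\section{Conclusion}

We have determined, up to absolute constants, the deterministic matrix-vector complexity of \eqref{P} with quasiconvex components on a bounded domain. The convex rate $1/N$ survives when the split objective is jointly quasiconvex, although there may be a duality gap. It is lost for sums. With Lipschitz components, the optimal rate is $N^{-1/2}$ for two terms and $N^{-1/3}$ for three. For two terms, a value at most the optimum can still be reached in a dimension-free way, with optimal violation asymptotic to $\pi/\ln N$. These are worst-case statements about products with the operator, and we make no claim about running time.

The following questions remain open.
\begin{itemize}
\item \textbf{Randomization.} Lemma~\ref{lem:sum} applies only to deterministic procedures. Randomized lower bounds are known for a single linear system \cite{DEM}. We do not know whether \eqref{main} holds for randomized methods.
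\item \textbf{Cheaper iterations.} Algorithm~\ref{alg:one} stores all its directions and solves its auxiliary problems exactly. It would be useful to know how much of Theorem~\ref{thm:one} can be retained with bounded memory and a few projections per product.
\item \textbf{Other geometries.} Theorem~\ref{thm:one} and Lemma~\ref{lem:james} rely on the Hilbert structure. The corresponding rates for other norms and for Bregman distances are not determined here.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ABDFR} Aravkin, A.Y., Burke, J.V., Drusvyatskiy, D., Friedlander, M.P., Roy, S.: Level-set methods for convex optimization. Math. Program. 174, 359--390 (2019)
\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183--202 (2009)
\bibitem{BV} Boyd, S., Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
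\bibitem{CP} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120--145 (2011)
\bibitem{CY} Chang, X., Yang, J.: A golden ratio primal-dual algorithm for structured convex optimization. J. Sci. Comput. 87 (2021); arXiv:1910.13260
\bibitem{Condat} Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. 158, 460--479 (2013)
\bibitem{Cr} Craig, E.J.: The $N$-step iteration procedures. J. Math. and Phys. 34, 64--73 (1955)
\bibitem{DEM} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
\bibitem{FHU} Fichtenberger, H., Henzinger, M., Upadhyay, J.: Constant matters: fine-grained error bound on differentially private continual observation. In: ICML (2023)
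\bibitem{FSSS} Forster, J., Schmitt, N., Simon, H.U., Suttorp, T.: Estimating the optimal margins of embeddings in Euclidean half spaces. Mach. Learn. 51, 263--281 (2003)
\bibitem{GK} Golub, G., Kahan, W.: Calculating the singular values and pseudo-inverse of a matrix. SIAM J. Numer. Anal. 2, 205--224 (1965)
\bibitem{GP} Greenberg, H.J., Pierskalla, W.P.: Surrogate mathematical programming. Oper. Res. 18, 924--939 (1970)
\bibitem{HYY} Hu, Y., Yu, C.K.W., Yang, X.: Incremental quasi-subgradient methods for minimizing the sum of quasi-convex functions. J. Global Optim. 75, 1003--1028 (2019)
\bibitem{Ja} James, R.C.: Some self-dual properties of normed linear spaces. Ann. of Math. Stud. 69, 159--175 (1972)
\bibitem{KOS} Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. In: FOCS (2025)
\bibitem{Ki} Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 90, 1--25 (2001)
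\bibitem{KP} Kwapie\'n, S., Pe{\l}czy\'nski, A.: The main triangle projection in matrix spaces and its applications. Studia Math. 34, 43--68 (1970)
\bibitem{LL} Lan, G., Li, T.: Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers. arXiv:2410.01979 (2024)
\bibitem{Lu} Luenberger, D.G.: Quasi-convex programming. SIAM J. Appl. Math. 16, 1090--1095 (1968)
\bibitem{MS} Mittal, S., Schulz, A.S.: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. 141, 103--120 (2013)
\bibitem{Nem} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153--175 (1992)
\bibitem{OX} Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185, 1--35 (2021)
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: FOCS (2000)
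\bibitem{STV} Soe, S., Tam, M.K., Vetrivel, V.: The golden ratio primal-dual algorithm with two new stepsize rules for convex-concave saddle point problems. arXiv:2502.17918 (2025)
\bibitem{SV} Soe, S., Vetrivel, V.: Two adaptive accelerated golden ratio primal-dual algorithms for structured convex optimization. arXiv:2607.08174 (2026)
\bibitem{SGW} Sujanani, A., Ghadimi, S., Wolkowicz, H.: Optimal nonergodic primal-dual complexity of efficient inexact parameter-free augmented Lagrangian methods. arXiv:2608.03170 (2026)
\end{thebibliography}
\end{document}
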